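# Estimating Confounded Causal Effects from Observational Data in Dense Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a linear causal effect from Gaussian observational data when the DAG is unknown and the treatment and the outcome may share strong hidden confounders. In general such an effect is not identifiable. We show that it becomes identifiable when the variables of interest lie in a large network of weak edges with independent random weights. The strong edges, including those from the confounders, form an arbitrary small DAG, and no valid instrument, proxy, or conditional independence is assumed. The two main conditions are that the weak weights have nonzero excess kurtosis and that the strong causes of the treatment do not come just before it in the causal order. We give a cubic-time estimator whose error vanishes polynomially in the number of variables, even if almost all variables are hidden and there are fewer observations than variables. Consequently, the Bayesian posterior concentrates on the true effect. Neither main condition can be dropped. In particular, the result fails under the normal–Wishart prior that underlies score-equivalent Bayesian methods.

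## Introduction

Many empirical studies ask how much one variable would change if another were manipulated, and must answer from passively observed data. The question is hardest when the causal graph is unknown and the two variables have unmeasured common causes. In this article, we show that it can nevertheless be answered in a broad class of large linear Gaussian models.

When the graph is known, a confounded effect can be recovered with an instrument or with proxies for the confounder (Pearl 2009; Miao, Geng, and Tchetgen Tchetgen 2018). Both devices rest on knowing that certain edges are absent. When the graph is unknown, absent edges must be discovered as conditional independences, which determine at best a Markov equivalence class. The IDA algorithm and its extension to hidden variables therefore return a set of possible effects (Maathuis, Kalisch, and Bühlmann 2009; Malinsky and Spirtes 2017).

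Pensar, Talvitie, Hyttinen, and Koivisto (2020) replaced this set by a Bayesian posterior, obtained by exact averaging over DAGs. Their method assumes that there are no hidden confounders and takes exponential time. In the large-sample limit, its posterior is still spread over all the values that IDA would list. They asked how the approach could be scaled up and extended to hidden confounders.

A more basic difficulty is that absent edges may be rare. In genetics, for example, a few strong relations are thought to be surrounded by very many weak ones (Boyle, Li, and Pritchard 2017). Robins and Wasserman (1999) argued that numerous weak confounders undermine causal inference from conditional independences.

Here, we show that the weak edges can themselves identify the strong effects. We take any small linear model, with any of its variables hidden, and embed it in a large network of weak edges with independent random weights. If the weights are unskewed and have nonzero excess kurtosis, as uniform and Gaussian spike-and-slab weights do, then for a typical embedding the effect between two observed variables can be estimated consistently. The guarantee is uniform over the embedded model, so it needs no faithfulness assumption. The posterior then collapses to a single point, which we locate in cubic time. For normally distributed weights, we show that no estimator has this guarantee.

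Several earlier ideas are related to ours. Non-Gaussian *noise* identifies a linear DAG (Shimizu et al. 2006), but under hidden confounding it can leave several possible effects (Hoyer et al. 2008; Salehkaleybar et al. 2020). Our data are exactly Gaussian. Randomly chosen coefficients have been used to orient two given groups of variables (Janzing, Hoyer, and Schölkopf 2010), to measure overall confounding (Janzing and Schölkopf 2018), and to sort simulated variables (Reisach et al. 2023). Spectral deconfounding requires the confounder to affect many observed variables (Ćevid, Bühlmann, and Meinshausen 2020), whereas ours may affect only two.

The closest work concerns many weak instruments. O'Connor and Price (2018) use mixed fourth moments of genetic effects to tell causation from correlation, and we borrow this use of fourth moments. Kolesár et al. (2015) and Bowden, Davey Smith, and Burgess (2015) allow invalid instruments whose direct effects are unrelated to their effects on the treatment, and our final ratio is of this type. In those works the instruments are known to be exogenous, and the latter condition fails if they act on a confounder. In our setting the candidate instruments are themselves confounded, may act on the confounders, and may even be descendants of the outcome.

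The results are asymptotic, and we have not optimized the rate. We return to their limitations at the end of the paper.

## Preliminaries

A *linear Gaussian DAG model* on the nodes $1,\dots,N$ is given by
$$x=Bx+e,$$
where $B$ is strictly lower triangular and the $e_v\sim \mathrm N(0,\sigma_v^2)$ are independent. The nodes are thus numbered in a causal order, which estimators do not see. With $\Theta:=(I-B)^{-1}$, the causal effect of $x_i$ on $x_j$ is $\theta_{ij}=\Theta_{ji}$.

The data are $n$ independent draws from the model. We write $X_v,E_v\in\mathbb R^n$ for the values of $x_v$ and $e_v$, collect them as the columns of $X$ and $E$, and put $S:=X^\top X/n$.

We denote the Euclidean and spectral norms by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the nuclear norm by $\|\cdot\|_*$. Entrywise products and powers are written $A\circ A'$ and $A^{\circ l}$.

An event holds *with overwhelming probability* (w.o.p.) if, for every $k$, it fails with probability at most $N^{-k}$ for all large $N$. Following Erdős, Knowles, and Yau (2013), we write $\xi\prec a$, or $\xi=O_\prec(a)$, if $|\xi|\le N^\epsilon a$ w.o.p. for every $\epsilon>0$. All such bounds below are uniform in the node indices and model parameters. They can therefore be multiplied, and summed over polynomially many terms.

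## A Posterior That Concentrates on the Causal Effect

### Strong Edges in a Weak Background

Fix a sub-Gaussian distribution $\mu$ with mean $0$, variance $1$, and third moment $0$. Let $\kappa$ be its fourth moment minus $3$. Fix also a constant $K\ge2$ and a sequence $L=N^{o(1)}$ with $L\ge3$, for example a power of $\log N$.

We divide the nodes into a *core* $C$, which contains the treatment $i$ and the outcome $j$, and a *background* $\bar C$. The weights $B_{CC}$ within the core are arbitrary fixed numbers. For every other pair $u<v$,
$$B_{vu}=\lambda_v\nu_u\,\zeta_{vu}/\sqrt N,\qquad \zeta_{vu}\sim\mu\ \text{ independently}, \tag{1}$$
where $\lambda_v$ and $\nu_u$ are unknown scales. We observe only $x_i$, $x_j$, and a *panel* $O\subseteq\bar C$ of $d$ variables. A *core ancestor* of $i$ is a node $v\neq i$ with a directed path to $i$ inside $C$.

We call a configuration of the order, core, scales, panel, and sample size *admissible* if the following hold.

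- **A1.** All $\lambda_v,\nu_v,\sigma_v$ lie in $[0,K]$. They are at least $1/K$ for $v\in O$, and $\lambda_i\ge1/K$.
- **A2.** We have $|C|\le L$, and the entries of $(I-B_{CC})^{-1}$ are at most $L$ in absolute value.
- **A3.** We have $n\ge N/L$, and any $m\ge\sqrt N$ consecutive nodes include at least $m/L$ panel nodes.
- **A4.** We have $i\ge N/L$, and $i-v\ge N/L$ for every core ancestor $v$ of $i$.

By A3, $N/L\le d\le N$, so $d$ and $N$ are interchangeable in $\prec$-bounds. The condition on the panel holds w.o.p. if each background node is observed independently with probability $2/L$. If the core occupies random positions, A4 holds with probability $1-O(|C|/L)$.

The user need not know which observed variables belong to the core. Keeping each with probability $1/(L\log N)$ gives, with probability $1-o(1)$, a panel that avoids the core and satisfies A3 for a larger $L$. Note also that the model class is closed under bounded changes of the units of measurement.

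### Estimation When the DAG Is Unknown

**Theorem 1.** *Suppose $\kappa\ne0$. Given only the data on $x_i$, $x_j$, and the panel, Algorithm 1 returns an estimate $\hat\theta$ such that*
$$|\hat\theta-\theta_{ij}|\le N^{-1/100}$$
*w.o.p. over the weights (1) and the data, uniformly over admissible configurations. It runs in time $O(nd^2+d^3)$.*

We count arithmetic operations and charge $O(d^3)$ for a singular value decomposition. The algorithm is not told $N$, $\mu$, the scales, the number of confounders, or whether $i$ precedes $j$.

**Theorem 2.** *Consider any estimator of $\theta_{ij}$, even one that is given the exact covariance matrix of the observed variables.*

*(a) If $\mu$ is normal, there are admissible configurations without hidden variables on which it errs by at least $1/5$ with probability at least $1/2-o(1)$.*

*(b) For every $\mu$, the same failure occurs on configurations with one hidden variable that satisfy A1–A3.*

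Theorem 1 has an immediate Bayesian consequence.

**Corollary 3.** *Suppose $\kappa\ne0$, and let the prior draw an admissible configuration in any way and then the weights by (1). For every $k$ and all large $N$, the posterior probability that $|\theta_{ij}-\hat\theta|>N^{-1/100}$ has expectation at most $N^{-k}$.*

Indeed, this expectation equals the unconditional probability of the same event. For comparison, if all variables are observed and no conditional independence holds, the large-sample limit of a score-equivalent posterior puts half of its mass on a zero effect.

### The Algorithm

Let $Y$ be the $O\times O$ matrix with $Y_{bu}:=\sqrt d\,S_{bu}$ for $b\ne u$ and $Y_{bb}:=0$. For $a\in C$, put $y_{au}:=\sqrt d\,S_{au}$. Let $\mathcal T$ replace each singular value $s$ of a matrix by $\max(s-d^{5/6},0)$ (Cai, Candès, and Shen 2010; cf. Chatterjee 2015). Let $[z]$ denote $z$ clipped to the interval $[-d^{1/60},d^{1/60}]$, with $[z/0]:=0$.

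**Algorithm 1** Estimating the effect of $x_i$ on $x_j$.

1. Compute $\hat V:=\mathcal T(Y^{\circ2})$, $\hat M:=\mathcal T(Y^{\circ4})$, $\hat\Gamma:=\hat M-3\hat V^{\circ2}$, and $\hat\Psi:=Y^{\circ3}-3\hat V\circ Y$.
2. With $\hat\phi_{bu}:=[\hat\Psi_{bu}/\hat\Gamma_{bu}]$, sort the nodes $b\in O$ in increasing order of
$$\hat Q_b:=\frac1d\sum_{u\ne u'\in O\setminus\{b\}}\hat\phi_{bu}\hat\phi_{bu'}\,(S_{ub}S_{u'b}-S_{bb}S_{uu'}).$$
3. Let $\hat\beta_b:=d^{-1}\sum_u Y_{bu}\hat\Psi_{bu}$, where $u$ runs over the nodes sorted after $b$.
4. For $a\in\{i,j\}$ and $b\in O$, compute
$$\hat z_{ab}:=\frac1{\sqrt d}\sum_u\hat\Psi_{bu}y_{au}-\frac{\hat\beta_b\,y_{ab}}{S_{bb}},\qquad \hat T_{ab}:=\Big[\hat z_{ib}\hat z_{ab}-\frac1d\sum_u\hat\Psi_{bu}^2y_{iu}y_{au}\Big].$$
5. Let $\hat F_a(m):=d^{-1}\sum_b\hat T_{ab}$, where $b$ runs over the last $m$ sorted nodes. Return $\hat F_j(m)/\hat F_i(m)$ for the smallest $m$ with $\hat F_i(m)\ge d^{-1/200}$, or $0$ if there is none.

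Steps 2–4 take $O(d^2)$ operations for each $b$, which gives the claimed running time.

The idea is as follows. The covariance of two weak variables consists of one edge weight and a nearly normal sum over longer paths. The cubic polynomial in step 1 responds only to the edge weight. Step 2 measures how often $b$ is a collider between two other panel nodes, which reveals its position in the causal order. Steps 3 and 4 build an instrument for $b$, through which we see, on average, the products of its effects on $x_i$ and $x_j$. Step 5 finds the last nodes that affect the treatment. By A4, these come too late to affect its strong confounders.

## Analysis of the Background Network

Throughout this section the core is deleted, and $B,X,S,\Theta,Y$ refer to the remaining network. We write $w_{vu}:=\lambda_v^2\nu_u^2d/N$ for the variance of $\sqrt d$ times the weight in (1). We begin with a concentration tool.

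**Lemma 4.** *Let $\eta$ have independent centered entries with bounded sub-Gaussian norms, and be independent of a $\sigma$-field $\mathcal F$. Let the vector $c$, the matrices $A,H$, and the polynomials $f_u$ be $\mathcal F$-measurable. Let all dimensions be $O(N)$.*

*(a) We have $c^\top\eta\prec\|c\|$ and $\eta^\top H\eta-\mathbb E(\eta^\top H\eta\mid\mathcal F)\prec\|H\|_F$.*

*(b) Suppose $\|A\|,\|H\|\prec1$ and the $f_u$ have degree at most $4$ and coefficients $\prec1$. Then the vector $f$ with entries $f_u((A\eta)_u)$ satisfies $f^\top Hf-\mathbb E(f^\top Hf\mid\mathcal F)\prec\sqrt N$.*

*Proof.* Part (a) follows from the Hoeffding and Hanson–Wright inequalities (Vershynin 2018, Theorems 2.6.3 and 6.2.1).

For (b), condition on $\mathcal F$, take $H$ symmetric, and let $\Lambda\ge2$ bound the norms and coefficients. Let $\eta'$ be an independent copy of $\eta$. Let $R$ be $2$ plus the largest absolute entry of $\eta$, $\eta'$, and $A\eta$. Replacing $\eta_s$ by $\eta'_s$ changes $f$ by
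$$\delta_s=\sum_{l=1}^4\frac{(\eta_s'-\eta_s)^l}{l!}\,(J_lA^{\circ l})_{\cdot s},$$
where $J_l$ is the diagonal matrix of the $l$th derivatives $f_u^{(l)}((A\eta)_u)$. Since $\|A^{\circ l}\|\le\|A\|^l$, we have $\|\delta_s\|\le(\Lambda R)^{O(1)}$ and
$$\sum_s(f^\top H\delta_s)^2\le R^{O(1)}\sum_l\|f^\top HJ_lA^{\circ l}\|^2\le(\Lambda R)^{O(1)}N.$$
Thus the squares of the changes $2f^\top H\delta_s+\delta_s^\top H\delta_s$ in $f^\top Hf$ sum to at most $(\Lambda R)^{O(1)}N$.

For $p\ge2$, the $L^p$ norm of a centered function of independent variables is at most $O(\sqrt p)$ times the $L^p$ norm of the square root of this sum (Boucheron et al. 2005, Theorem 2). For fixed $p$, the $L^p$ norm of $R$ is $O(\Lambda\sqrt{\log N})$. Markov's inequality completes the proof. ∎

### Deleting One Node

Fix a node $b$. Let a tilde mark the quantities of the network with $b$ deleted and the same noise, padded with zeros at index $b$. Let $\mathcal F_b$ be generated by the weights and noise of that network. Put
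$$r:=\Theta_{\cdot b},\qquad h:=\tilde X^\top X_b/n,$$
so that $r_b=1$ and $h_b=0$. Separating the directed paths through $b$ gives $X_t=\tilde X_t+r_tX_b$ and
$$\Theta=\tilde\Theta+r\,\Theta_{b\cdot},\qquad S_{\cdot b}=h+S_{bb}\,r,\qquad S=\tilde S+rh^\top+S_{\cdot b}\,r^\top. \tag{2}$$

Let $\eta^{\rm in}$ and $\eta^{\rm out}$ be $\sqrt d$ times the vectors of weights into and out of $b$. Given $\mathcal F_b$, the vector $\tilde X^\top E_b/n$ is normal with covariance $\sigma_b^2\tilde S/n$. Hence, enlarging the probability space if needed, there is an independent standard normal vector $\gamma$ such that for $t\ne b$,
$$\sqrt d\,h_t=\big(\tilde S\eta^{\rm in}+\sigma_b\sqrt{d/n}\;\tilde S^{1/2}\gamma\big)_t,\qquad \sqrt d\,r_t=(\tilde\Theta\eta^{\rm out})_t. \tag{3}$$
Finally, for $t\ne b$, put
$$s_b:=\mathbb E(S_{bb}\mid\mathcal F_b),\qquad Z_t:=\sqrt d\,(h_t+s_br_t).$$
Then $Z=A\eta$, where $\eta=(\eta^{\rm in},\eta^{\rm out},\gamma)$ and $A$ is $\mathcal F_b$-measurable.

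**Lemma 5.** *We have $\|\Theta\|,\|S\|,\|A\|\prec1$, and w.o.p. $S_{bb}\ge1/(2K^2)$ for all $b\in O$. For every bounded deterministic diagonal matrix $D$, the off-diagonal entries of $\Theta$, $S$, $\Theta D\Theta^\top$, and $SDS$ are $\prec N^{-1/2}$. The same bounds hold in the network with $b$ deleted. Moreover, for $t,u\ne b$,*
$$S_{tu}-\tilde S_{tu},\ \ \Theta_{tu}-\tilde\Theta_{tu}\prec N^{-1},\qquad S_{bb}-s_b,\ \ \sqrt d\,S_{tb}-Z_t\prec N^{-1/2}. \tag{4}$$

*Proof.* The argument applies to any fixed subnetwork of the background. An $m\times m'$ matrix with independent centered entries of bounded sub-Gaussian norm has spectral norm $O(\sqrt m+\sqrt{m'})$, except with probability $2e^{-\max(m,m')}$ (Vershynin 2018, Theorem 4.4.5).

Thus $\|B\|=O(1)$ w.o.p. Cut the nodes into $k$ consecutive blocks of nearly equal size. For a large enough constant $k$, the block-diagonal part $B_0$ has norm at most $1/2$ w.o.p. The matrix $(I-B_0)^{-1}(B-B_0)$ is strictly block triangular, so
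$$\Theta=\sum_{l<k}\big((I-B_0)^{-1}(B-B_0)\big)^l(I-B_0)^{-1}$$
has norm $O(1)$. Next, $\|S\|\le\|\Theta\|^2\|E\|^2/n=O(1+N/n)$, and $\|A\|\prec1$ follows from (3). Given $B$, the variable $S_{bb}$ is distributed as $\mathrm{Var}(x_b)\chi_n^2/n$ with $\mathrm{Var}(x_b)\ge\sigma_b^2$. This gives the lower bound.

By (3) and Lemma 4(a), $h_t,r_t\prec N^{-1/2}$ for $t\neq b$. Since $b$ is arbitrary, (2) gives the off-diagonal bounds for $\Theta$ and $S$, and then the first two bounds in (4). For the other two, write
$$S_{bb}=\frac1d\,\eta^{{\rm in}\top}\tilde S\eta^{\rm in}+\frac{2\sigma_b}{\sqrt{dn}}\,\eta^{{\rm in}\top}\tilde S^{1/2}\gamma+\frac{\|E_b\|^2}n.$$
Each term is within $O_\prec(N^{-1/2})$ of its conditional mean, by Lemma 4(a) and the $\chi^2$ tail bound. Also $\sqrt d\,S_{tb}-Z_t=(S_{bb}-s_b)\sqrt d\,r_t$.

For $u\ne b$, (4) gives $(SDS)_{bu}=d^{-1/2}\sum_{t\ne b}Z_tD_{tt}\tilde S_{tu}+O_\prec(N^{-1/2})$. For $u<b$, we have $(\Theta D\Theta^\top)_{bu}=\sum_{t<b}B_{bt}(\tilde\Theta D\tilde\Theta^\top)_{tu}$. Both are $\prec N^{-1/2}$ by Lemma 4(a). ∎

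### The Moments of a Covariance

For $b,u\in O$, define
$$V_{bu}:=\sum_{t<b}w_{bt}S_{ut}^2+S_{bb}^2\sum_{t>b}w_{tb}\Theta_{ut}^2+\frac{\sigma_b^2d}{n}S_{uu},\qquad 
\Gamma_{bu}:=\begin{cases}\kappa\,w_{bu}^2S_{uu}^4&u<b,\\ 0&u=b,\\ \kappa\,w_{ub}^2S_{bb}^4&u>b,\end{cases}$$
and
$$M:=\Gamma+3V^{\circ2},\qquad\Psi:=Y^{\circ3}-3V\circ Y.$$
All these entries are $\prec1$. When $\kappa\neq0$, the off-diagonal entries of $\Gamma$ have the sign of $\kappa$, and w.o.p. their absolute values are at least $N^{-o(1)}$.

Cumulants add over independent summands. By (3) and Lemma 5, for $u\ne b$ the conditional variance of $Z_u$ given $\mathcal F_b$ is $V_{bu}+O_\prec(N^{-1/2})$. Its third cumulant is $0$, and its fourth is $\Gamma_{bu}+O_\prec(N^{-1/2})$.

**Lemma 6.** *We have $\|V\|_*,\|M\|_*\prec N$. The matrices $Y^{\circ2}-V$, $Y^{\circ4}-M$, and $\Psi$ have spectral norm $\prec N^{3/4}$.*

*Proof.* We use the factorization norm $\gamma_2(H)$, the least value of $\max_b\|\xi_b\|\max_u\|\xi'_u\|$ over representations $H_{bu}=\xi_b^\top\xi'_u$. It is subadditive, and submultiplicative under entrywise products. It satisfies $\gamma_2(HH')\le\gamma_2(H)\max_u\sum_t|H'_{tu}|$, and $\|H\|_*\le d\,\gamma_2(H)$ for $d\times d$ matrices.

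By repeated halving, the triangular mask $\mathbf 1\{t<b\}$ is a sum of $\lceil\log_2N\rceil$ matrices, each a direct sum of all-ones blocks. So its $\gamma_2$ norm is $\prec1$. The array $w$ has rank one, and $\sum_tS_{ut}^2$ and $\sum_t\Theta_{ut}^2$ are $\prec1$. Hence $\gamma_2(V),\gamma_2(\Gamma),\gamma_2(M)\prec1$.

Let $W$ be one of the other three matrices, and let $b\ne b'$. For $u\ne b$, the entry $W_{bu}$ is within $O_\prec(N^{-1/2})$ of a polynomial in $Z_u$ with $\mathcal F_b$-measurable coefficients and conditional mean zero. By (4), the entry $W_{b'u}$ is within $O_\prec(N^{-1/2})$ of its value in the network without $b$, which is $\mathcal F_b$-measurable. Lemma 4(b) gives $(WW^\top)_{bb'}\prec\sqrt N$. Since $(WW^\top)_{bb}\prec N$, every absolute row sum of $WW^\top$ is $\prec N^{3/2}$. ∎

The next lemma shows how $\Psi$ separates the edges into a node from the edges out of it. Fix $b\in O$, and let $\psi$ be row $b$ of $\Psi$, extended by zeros. Sums over $u$ and $u'$ run over $O\setminus\{b\}$.

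**Lemma 7.** *Let $c_u\prec1$ and $\|H\|\prec1$ be $\mathcal F_b$-measurable. Then, up to errors $O_\prec(N^{-1/2})$,*
$$\frac1{\sqrt d}\sum_uc_u\psi_uh_u=\frac1d\sum_{u<b}c_u\Gamma_{bu},\qquad \frac{S_{bb}}{\sqrt d}\sum_uc_u\psi_ur_u=\frac1d\sum_{u>b}c_u\Gamma_{bu}, \tag{5}$$
*and*
$$\frac1d\sum_{u\ne u'}H_{uu'}\psi_u\psi_{u'}=0. \tag{6}$$

*Proof.* All moments in this proof are conditional on $\mathcal F_b$. We may replace $S_{bb}$ by $s_b$, and $\psi_u$ by $P_u:=Z_u^3-3\,\mathrm{Var}(Z_u)Z_u$, since the latter changes $\psi$ by $O_\prec(1)$ in norm. Apply Lemma 4(b), stacking $Z$ with the vectors in (3). It then suffices to compute the means.

For a centered variable $Z'$, the mean $\mathbb E(P_uZ')$ is the joint cumulant of $Z_u,Z_u,Z_u,Z'$. Therefore
$$\mathbb E(P_u\sqrt d\,h_u)=\kappa\sum_{t<b}w_{bt}^2\tilde S_{ut}^4,\qquad\mathbb E(P_u\,s_b\sqrt d\,r_u)=\kappa s_b^4\sum_{t>b}w_{tb}^2\tilde\Theta_{ut}^4.$$
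The terms with $t\ne u$ contribute $O_\prec(N^{-1})$. This proves (5).

For (6), let $k_{lm}$ be the joint cumulant of $l$ copies of $Z_u$ and $m$ copies of $Z_{u'}$. Since the third cumulant of $Z_u$ vanishes, $P_u/3!$ is the coefficient of $\xi^3$ in $e^{\xi Z_u}/\mathbb Ee^{\xi Z_u}$. That is, $P_u$ is an Appell polynomial (Avram and Taqqu 1987). From
$$\frac{\mathbb Ee^{\xi Z_u+\xi'Z_{u'}}}{\mathbb Ee^{\xi Z_u}\,\mathbb Ee^{\xi'Z_{u'}}}=\exp\sum_{l,m\ge1}k_{lm}\frac{\xi^l\xi'^m}{l!\,m!}$$
we see that $\mathbb E(P_uP_{u'})$ equals $k_{33}$ plus a fixed combination of products of at least two $k_{lm}$ with $l,m\ge1$.

The covariance $k_{11}$ is a combination of off-diagonal entries covered by Lemma 5, so $k_{11}\prec N^{-1/2}$. For $l+m\ge3$, the vector $\gamma$ does not contribute. The weight joining $b$ and $t$ has coefficient $\prec1$ in $Z_u$ if $t=u$, and $\prec N^{-1/2}$ otherwise. Thus
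$$k_{lm}\prec N^{-l/2}+N^{-m/2}+N^{1-(l+m)/2}.$$
It follows that $\mathbb E(P_uP_{u'})\prec N^{-1}$. As $\sum|H_{uu'}|\prec N^{3/2}$, we obtain (6). ∎

### Positions and Instruments

Assume $\kappa\neq0$ from here until the end of the proof of Theorem 1. Let $\rho_b$ be the number of panel nodes before $b$. Put $\phi_{bu}:=\Psi_{bu}/\Gamma_{bu}$, and define $Q_b$ as in step 2, with $\phi$ in place of $\hat\phi$.

**Lemma 8.** *We have $Q_b=(\rho_b/d)^2+O_\prec(N^{-1/2})$.*

*Proof.* By (2),
$$S_{ub}S_{u'b}-S_{bb}S_{uu'}=h_uh_{u'}-S_{bb}\tilde S_{uu'}.$$
By (4), $1/\Gamma_{bu}$ is within $O_\prec(N^{-1/2})$ of an $\mathcal F_b$-measurable $c_u\prec1$. The term with $\tilde S$ is then negligible by (6). The remaining term is $(d^{-1/2}\sum_u\phi_{bu}h_u)^2+O_\prec(N^{-1})$, and (5) gives the claim. ∎

Now define
$$\alpha_b:=\frac1d\sum_{u<b}\Gamma_{bu},\qquad\beta_b:=\frac1d\sum_{u>b}Y_{bu}\Psi_{bu}.$$
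Let $g_b$ be the vector $\psi/\sqrt d$ with its $b$th entry set to $-\beta_b/S_{bb}$. The variable $g_b^\top x$ is our instrument for $x_b$. Put
$$G_b:=g_bg_b^\top-\mathrm{diag}(\psi_u^2/d).$$
For a core node $v$, let $D_v$ be the diagonal matrix with entries $w_{vt}\mathbf 1\{t<v\}$ for $t\in\bar C$, and put $\tau_{bv}:=\mathrm{tr}(G_bSD_vS)$.

**Lemma 9.** *For every bounded deterministic diagonal $D$, both $\mathrm{tr}(G_bS)$ and $\mathrm{tr}(G_b\Theta D\Theta^\top)$ are $\prec N^{-1/2}$. Moreover, $\tau_{bv}\prec1$, and*
$$\tau_{bv}\prec N^{-1/2}\ \text{ if } b>v,\qquad\tau_{bv}\ge\alpha_b^2w_{vb}-O_\prec\big(\sqrt{(v-b)/N}\big)\ \text{ if } b<v.$$

*Proof.* Adding the two identities (5) with $c_u=\mathbf 1\{u>b\}$ gives $\beta_b=d^{-1}\sum_{u>b}\Gamma_{bu}+O_\prec(N^{-1/2})$. Using (5) again with $c_u=1$, we get
$$r^\top g_b\prec N^{-1/2},\qquad h^\top g_b=\alpha_b+O_\prec(N^{-1/2}).$$
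We also have $\|g_b\|\prec1$. So (2) gives, up to errors of norm $O_\prec(N^{-1/2})$,
$$g_b^\top Sg_b=\frac{\psi^\top\tilde S\psi}d,\qquad\Theta^\top g_b=\frac{\tilde\Theta^\top\psi}{\sqrt d},\qquad Sg_b=\frac{\tilde S\psi}{\sqrt d}+\alpha_br.$$

For $u\ne b$, row $u$ of $S-\tilde S$ and of $\Theta-\tilde\Theta$ has norm $\prec N^{-1/2}$. Hence the $u$th diagonal entries of $S$, $\Theta D\Theta^\top$, and $SD_vS$ are within $O_\prec(N^{-1/2})$ of their tilde versions. The diagonal term of $G_b$ therefore cancels the diagonal of each quadratic form in $\psi$, and (6) disposes of the off-diagonal part. This proves the first claim and leaves
$$\tau_{bv}=\alpha_b^2\,r^\top D_vr+2\alpha_b\,r^\top D_v\tilde S\psi/\sqrt d+O_\prec(N^{-1/2}).$$

In particular $\tau_{bv}\prec1$. If $b>v$, then $D_vr=0$, because $r_t=0$ for $t<b$. If $b<v$, then $r^\top D_vr\ge w_{vb}$. Row $b$ of $\tilde S$ is zero, so the second term involves only the $r_t$ with $b<t<v$. These have total norm $\prec\sqrt{(v-b)/N}$, and the Cauchy–Schwarz inequality finishes the proof. ∎

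## Restoring the Core—Proof of Theorem 1

We now let $B,X,S,\Theta,Y$ refer to the full network, and mark their background versions with a bar. The other quantities defined in the previous section keep their meaning. They are measurable with respect to the $\sigma$-field $\mathcal F$ generated by the weights and noise of the background network.

### The Ideal Statistic

For $v\in C$, define
$$U_v:=E_v+\sum_{t\in\bar C}B_{vt}\bar X_t,\qquad p_v:=\sqrt d\,\bar X^\top U_v/n,\qquad q_v:=\sqrt d\,\bar\Theta B_{\bar Cv}.$$
Given $\mathcal F$, the $2|C|$ vectors $p_v,q_v$ are independent and centered. As in (3), each has the form $A\eta$ with $\|A\|\prec1$, so its entries are $\prec1$. Their conditional covariances are
$$\mathrm{Cov}(p_v)=\bar SD_v\bar S+\frac{\sigma_v^2d}{n}\bar S,\qquad\mathrm{Cov}(q_v)=\bar\Theta D_v'\bar\Theta^\top, \tag{7}$$
where $D'_v$ is diagonal with entries $w_{tv}\mathbf 1\{t>v\}$.

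Solving the structural equations first for the background and then for the core gives
$$X_t=\bar X_t+\frac1{\sqrt d}\sum_{v\in C}q_{vt}X_v\quad(t\in\bar C),\qquad X_a=\sum_{v\in C}\Theta_{av}U_v\quad(a\in C).$$
Here $\Theta_{CC}=(I-B_{CC}-B_{C\bar C}\bar\Theta B_{\bar CC})^{-1}$. The entries of $B_{C\bar C}\bar\Theta B_{\bar CC}$ are $\prec N^{-1/2}$ by Lemma 4(a). By A2,
$$\Theta_{CC}=(I-B_{CC})^{-1}+O_\prec(N^{-1/2}). \tag{8}$$
Since $\|U_v\|^2/n\prec1$, we have $\Theta_{av},S_{av}\prec1$ for $a,v\in C$. Taking inner products now yields
$$y_a=\sum_{v\in C}(\Theta_{av}p_v+S_{av}q_v), \tag{9}$$
$$S_{\bar C\bar C}=\bar S+\frac{\Pi}d,\qquad\Pi:=\sum_{v,v'\in C}\Theta_{vv'}\,q_vp_{v'}^\top+\sum_{v\in C}y_vq_v^\top. \tag{10}$$
Thus $\Pi$ is a sum of $N^{o(1)}$ rank-one matrices. Their factors have entries $\prec1$, and one factor of each is some $q_v$.

The ideal versions of the quantities in step 4 are $z_{ab}:=g_b^\top y_a$ and $T_{ab}:=y_i^\top G_by_a$. Both are $\prec1$ by (9) and Lemma 4(a). Let $O_m$ be the last $m$ panel nodes in the true order, and put $F_a(m):=d^{-1}\sum_{b\in O_m}T_{ab}$.

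**Lemma 10.** *If all nodes of $O_m$ come after all core ancestors of $i$, then for $a\in\{i,j\}$,*
$$F_a(m)=\Theta_{ai}\cdot\frac1d\sum_{b\in O_m}\tau_{bi}+O_\prec(N^{-1/4}).$$

*Proof.* We have $F_a(m)=y_i^\top Gy_a$ with $G:=d^{-1}\sum_{b\in O_m}G_b$. The matrix with rows $g_b$ has Frobenius norm $\prec N^{1/2}$ and, by Lemma 6, spectral norm $\prec N^{1/4}$. The diagonal corrections contribute $O_\prec(N^{-1/2})$ to $\|G\|_F$. Hence $\|G\|_F\prec N^{-1/4}$.

Expand $y_i$ and $y_a$ by (9). By Lemma 4(a), each bilinear form in two of the vectors $p_v,q_v$ is within $O_\prec(N^{-1/4})$ of its conditional mean. The mean is zero for two distinct vectors. By (7) and Lemma 9, it is $O_\prec(N^{-1/2})$ for $q_v^\top Gq_v$. The forms $p_v^\top Gp_v$ leave
$$F_a(m)=\sum_{v\in C}\Theta_{iv}\Theta_{av}\cdot\frac1d\sum_{b\in O_m}\tau_{bv}+O_\prec(N^{-1/4}).$$
If $v$ is a core ancestor of $i$, then $\tau_{bv}\prec N^{-1/2}$ by Lemma 9. For any other $v\ne i$, we have $\Theta_{iv}\prec N^{-1/2}$ by (8). Only $v=i$ remains, and $\Theta_{ii}=1$. ∎

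### The Computed Statistic

**Lemma 11.** *For $a\in\{i,j\}$ and all $m$, we have $\hat F_a(m)-F_a(m)\prec N^{-1/60}$.*

*Proof.* We follow the steps of the algorithm. We write "avg" for an average over panel nodes or over pairs of distinct panel nodes. By (10), the entries of $Y-\bar Y$ are $\prec N^{-1/2}$. Also $\|S_{OO}\|\prec1$, and hence $\|Y\|\prec\sqrt N$.

*Step 1.* Put $W:=Y^{\circ2}-V$, so that $\|W\|\prec N^{3/4}$ by Lemma 6. Write
$$\hat V-V=\Delta_1+\Delta_2,\qquad\Delta_1:=\mathcal T(V)-V,\qquad\Delta_2:=\mathcal T(V+W)-\mathcal T(V).$$
The matrix $\Delta_1$ is $\mathcal F$-measurable, and $\|\Delta_1\|_F^2\le d^{5/6}\|V\|_*$.

W.o.p. $\|W\|\le d^{5/6}/2$, and then Weyl's inequality gives $\mathrm{rank}(\Delta_2)\le3\|V\|_*/d^{5/6}$. The map $\mathcal T$ is the proximal map of a multiple of the nuclear norm (Cai, Candès, and Shen 2010, Theorem 2.1). It is therefore firmly nonexpansive:
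$$\|\Delta_2\|_F^2\le\mathrm{tr}(\Delta_2^\top W)\le\|\Delta_2\|_*\|W\|.$$
Together with $\|\Delta_2\|_*^2\le\mathrm{rank}(\Delta_2)\|\Delta_2\|_F^2$, this gives $\|\Delta_2\|_*\le\mathrm{rank}(\Delta_2)\|W\|$. By Lemma 6,
$$\|\Delta_1\|_F\prec N^{11/12},\qquad\|\Delta_2\|_*\prec N^{11/12}. \tag{11}$$
The same argument applies to $\hat M$. So $\varepsilon_{bu}:=|\hat V_{bu}-V_{bu}|+|\hat M_{bu}-M_{bu}|+N^{-1/2}$ satisfies
$$\mathrm{avg}\ \varepsilon_{bu}^2\prec N^{-1/6},\qquad\hat\Psi_{bu}-\Psi_{bu}\prec\varepsilon_{bu}. \tag{12}$$

*Step 2.* We claim that $\hat\phi_{bu}-\phi_{bu}\prec N^{1/60}\varepsilon_{bu}$. Fix a small $\epsilon>0$. W.o.p. $|Y_{bu}|$, $|\bar Y_{bu}|$, $V_{bu}$, and $1/|\Gamma_{bu}|$ are at most $N^\epsilon$, and $\phi_{bu}$ lies in the clipping interval. If $\varepsilon_{bu}\le N^{-3\epsilon}$, then $|\hat\Gamma_{bu}|\ge|\Gamma_{bu}|/2$, and the error of the ratio is at most $N^{O(\epsilon)}\varepsilon_{bu}$. Otherwise, clipping bounds the error by $2d^{1/60}\le2d^{1/60}N^{3\epsilon}\varepsilon_{bu}$. This proves the claim.

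The matrix of the quadratic form $d\,\hat Q_b$ has norm $\prec1$. By the claim and (12), replacing $\hat\phi$ by $\phi$ changes $\hat Q_b$ by $O_\prec(N^{1/60-1/12})=O_\prec(N^{-1/15})$ on average.

Next replace $S$ by $\bar S$. Changing $S_{ub}$, $S_{u'b}$, and $S_{bb}$ costs $O_\prec(N^{-1/2})$. Changing $S_{uu'}$ costs $O_\prec(1)$ times $d^{-2}\sum_{u\ne u'}\phi_{bu}\phi_{bu'}\Pi_{uu'}$. This is also $\prec N^{-1/2}$, because $\sum_u\phi_{bu}q_{vu}\prec\sqrt N$ by Lemma 4(a). By Lemma 8,
$$\mathrm{avg}\,|\hat Q_b-(\rho_b/d)^2|\prec N^{-1/15}.$$

Hence $\omega_b:=|\max(\hat Q_b,0)^{1/2}-\rho_b/d|$ has average $\prec N^{-1/30}$. Two nodes can be sorted in the wrong order only if $|\rho_b-\rho_{b'}|\le2d\max(\omega_b,\omega_{b'})$. Therefore
$$\#\{\text{wrongly ordered pairs}\}\le4d\sum_b\omega_b\prec N^{2-1/30}. \tag{13}$$

*Step 3.* Equations (12) and (13) give $\mathrm{avg}\,|\hat\beta_b-\beta_b|\prec N^{-1/30}$.

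*Step 4.* Here (12) is not enough, since the errors in $\hat\Psi$ could be aligned with $y_a$. We use the finer bounds (11) and the decomposition
$$\hat\Psi-\Psi=(Y^{\circ3}-3V\circ Y-\Psi)-3\Delta_1\circ(Y-\bar Y)-3\Delta_1\circ\bar Y-3\Delta_2\circ Y.$$
We show that each of the four terms maps $y_a$ to a vector of $\ell_1$ norm $\prec N^{17/12}$. For the first three, we bound the Euclidean norm by $O_\prec(N^{11/12})$, recalling that $\|y_a\|\prec\sqrt N$.

- The first term has zero diagonal. Off the diagonal it equals $3d^{-1/2}(\bar Y^{\circ2}-V)\circ\Pi$, up to entries $\prec N^{-1}$. An entrywise product with a rank-one matrix only rescales rows and columns. By Lemma 6, the term has spectral norm $\prec N^{1/4}$.
- The second term has Frobenius norm $\prec N^{5/12}$.
- The third term is $\mathcal F$-measurable and has Frobenius norm $\prec N^{11/12}$. Apply (9) and Lemma 4(a) to each of its rows.
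- For the fourth term and every sign vector $s$,
$$s^\top(\Delta_2\circ Y)y_a=\mathrm{tr}\big(\Delta_2^\top\mathrm{diag}(s)\,Y\,\mathrm{diag}(y_a)\big)\le\|\Delta_2\|_*\|Y\|\max_u|y_{au}|\prec N^{17/12}.$$

Dividing by $d^{3/2}$ and using step 3, we get $\mathrm{avg}\,|\hat z_{ab}-z_{ab}|\prec N^{-1/30}$. By (12), the term subtracted in $\hat T_{ab}$ has average error $\prec N^{-1/12}$.

Let $\chi_b$ be the sum of the absolute errors in $\hat z_{ib}$, $\hat z_{ab}$, and the subtracted term. If $\chi_b\le1$, then $\hat T_{ab}-T_{ab}\prec\chi_b$. Otherwise, clipping bounds the difference by $2d^{1/60}\chi_b$. Thus
$$\mathrm{avg}\,|\hat T_{ab}-T_{ab}|\prec N^{-1/60}.$$

*Step 5.* Suppose the last $m$ sorted nodes include $k$ nodes outside $O_m$. Then they omit $k$ nodes of $O_m$, and all $k^2$ pairs between these two groups are wrongly ordered. By (13), $k\prec N^{1-1/60}$. Since $T_{ab}\prec1$, the lemma follows. ∎

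### Completing the Proof

Let $m^*$ be the number of panel nodes after position $i-N^{1-1/400}$. By A4, Lemma 10 applies to every $m\le m^*$ when $N$ is large.

By A3, at least $N^{1-1/400-o(1)}$ nodes $b\in O_{m^*}$ precede $i$. By A3 and A4, each of them has $\rho_b\ge N^{1-o(1)}$. The off-diagonal entries of $\Gamma$ share one sign, so w.o.p. $\alpha_b^2w_{ib}\ge N^{-o(1)}$. Lemma 9 gives $\tau_{bi}\ge N^{-o(1)}-O_\prec(N^{-1/800})$ for these nodes, and $\tau_{bi}\prec N^{-1/2}$ for the nodes after $i$. By Lemmas 10 and 11, w.o.p.
$$\hat F_i(m^*)\ge N^{-1/400-o(1)}>d^{-1/200}.$$

Hence step 5 selects some $m\le m^*$. For this $m$, the same two lemmas give $\hat F_j(m)-\theta_{ij}\hat F_i(m)\prec N^{-1/60}$. Dividing by $\hat F_i(m)\ge d^{-1/200}$, we obtain
$$\hat\theta-\theta_{ij}\prec N^{1/200-1/60}=N^{-7/600}.$$
Since $7/600>1/100$, Theorem 1 follows. ∎

## Two Obstructions—Proof of Theorem 2

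In each part we construct two random models under which the observed covariance matrix has the same law. The effect is $0$ in one model and, with probability $1-o(1)$, exceeds $2/5$ in the other. An estimate has the same law under both, so in one of them it errs by at least $1/5$ with probability at least $1/2-o(1)$. Averaging then gives a fixed configuration with this property.

*Normal weights.* Let $m=\lceil N/2\rceil$. Let $\Sigma_0$ be the identity matrix, except for a correlation of $1/2$ between nodes $m$ and $N$. Then $\Sigma_0^{-1}=R_0^\top R_0$, where $R_0$ is the identity except for $(R_0)_{Nm}=-1/\sqrt3$ and $(R_0)_{NN}=2/\sqrt3$.

Let $R$ be lower triangular with independent entries, where $R_{vu}\sim\mathrm N(0,1/N)$ for $u<v$, and $R_{vv}>0$ satisfies $NR_{vv}^2\sim\chi^2_{N+v}$. By Bartlett's decomposition, $\Sigma^{-1}:=(RR_0)^\top RR_0$ is Wishart with $2N$ degrees of freedom and scale matrix $\Sigma_0^{-1}/N$. This is the score-equivalent prior of Geiger and Heckerman (2002).

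The model with covariance $\Sigma$ in the order $1,\dots,N$ satisfies $\mathrm{diag}(1/\sigma_v)(I-B)=RR_0$. Thus $\sigma_v=1/R_{vv}$ for $v<N$, $\sigma_N=\sqrt3/(2R_{NN})$, and
$$B_{Nm}=\tfrac12-\sigma_NR_{Nm},\qquad B_{vu}=-\sigma_vR_{vu}\ \text{ for all other } u<v.$$
Given the diagonal of $R$ and $R_{Nm}$, this is model (1) with core $\{m,N\}$, normal $\mu$, $\lambda_v=\sigma_v$, and $\nu_u=1$.

Observe all variables. With probability $1-o(1)$, all $\sigma_v$ lie in $[1/2,2]$, and the configuration is admissible both for $(i,j)=(m,N)$ and for $(i,j)=(N,m)$. The effect is $1/2+O_\prec(N^{-1/2})$ in the first case, by (8), whose proof does not use $\kappa\ne0$. It is $0$ in the second case. The law of $\Sigma$ is invariant under swapping $m$ and $N$, so the two cases cannot be distinguished.

*No gap.* We adapt the ambiguity known for non-Gaussian noise (Hoyer et al. 2008). Let the core consist of three consecutive nodes $c<i<j$, with $c$ hidden. Set all scales to $1$, except that $\nu_c=0$. Let $u_v$ be the sum of the noise and the background input of node $v$. Put $x_c=u_c$ and $x_i=x_c+u_i$, and compare
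$$x_j=x_c+u_j\qquad\text{with}\qquad x_j=x_i-x_c+u_j.$$
The effects are $0$ and $1$. Exchanging the noise and the incoming weak weights of $c$ and $i$ preserves their joint law. It turns the observed variables of one model into those of the other. ∎

## Concluding Remarks

We showed that a strongly confounded causal effect can be estimated from Gaussian observational data, without knowledge of the graph, when the surrounding network has many weak edges with independent weights of nonzero excess kurtosis. The information comes from the number of variables, through the empirical distribution of their covariances. The parameter prior therefore affects what can be learned at all. Under the score-equivalent prior even the direction of a strong edge can remain undetermined, while under priors such as the uniform one the posterior finds the effect despite hidden confounding. For the latter priors, our result addresses both questions of Pensar et al. (2020), on scalability and on hidden confounders.

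The result has clear limits. The exponent $1/100$ is far too small to give useful guarantees at realistic sizes, and we have not tested the estimator empirically. Independence of the weak weights is a substantive assumption about the system. We have also not covered skewed weights, or non-normal weights with zero excess kurtosis.

It remains open to determine the optimal rate, and whether the result extends to networks in which every variable has strong hidden neighbors.
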